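# Deciding Whether Three Bayesian Networks Have a Causal Supernet Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

Causal models can agree two at a time and still be incompatible. Suppose one expert says that poverty causes illness, a second that illness causes unemployment, and a third that unemployment causes poverty. Any two of these claims fit into one acyclic model, but all three do not. This conflict is easy to detect. We shall prove that in general no efficient method of detection exists.

The question matters for the recursive Bayesian networks of [Gabbay & Williamson, 2005], whose variables take networks as values. Gabbay and Williamson test these values for consistency in pairs. The main requirement on a pair is that it have a *causal supernet*: a network on the union of the two domains which accounts for the arrows and probability tables of both (Section 1). The natural improvement is to ask for a single supernet for the whole family. We determine the cost of this improvement, for two-valued variables and with no tolerance for numerical error.

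If two networks have a supernet then they have one with polynomially many table entries, and existence can be decided in polynomial space (Section 2). Three networks behave very differently (Section 3). Their smallest supernet can be exponentially large, and deciding whether they have one is NEXP-complete (Section 4). Hardness persists when two of the three are fixed networks on eleven variables, the third has bounded treewidth, and every pair is consistent in a sense stronger than Gabbay and Williamson require.

If the supernet must also reproduce the whole joint distribution of each network, the problem for three networks becomes complete for succ-∃ℝ, the analogue of NEXP over the real numbers (Section 5). In Section 6 we show that testing larger subfamilies in place of pairs does not remove the NEXP lower bound, and we return to recursive networks. Section 7 compares these results with earlier work.

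## 1 Supernets

All variables take the values 0 and 1. A *network* $N$ consists of a directed acyclic graph on a finite domain $V_N$ together with a table for each variable $R$. The table contains a *specifier* $p(R=1\mid par)=x$ for each assignment $par$ to the parents of $R$. Multiplying the tables gives the joint distribution $p_N$. A variable is *fair* if all the entries of its table are $1/2$. Networks given as input to an algorithm have rational tables, written out in full.

A *chain* is a directed path. A set of variables is *ancestral* if it contains the parents of all its members. The *restriction* of a graph to a set $W$ has an arrow from one member of $W$ to another just when the graph has a chain from the first to the second with no interior variable in $W$. Thus restriction preserves both the existence and the absence of chains between members of $W$.

DEFINITION 1. A *supernet* of $N_1,\dots,N_k$ is a network $M$ on $V_{N_1}\cup\dots\cup V_{N_k}$, with real entries, such that for each $i$:

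- the restriction of the graph of $M$ to $V_{N_i}$ is the graph of $N_i$;
- $p_M(R=1\wedge par)=x\,p_M(par)$ for each specifier $p(R=1\mid par)=x$ of $N_i$.

The supernet is *exact* if in addition the marginal of $p_M$ on each $V_{N_i}$ is $p_{N_i}$.

A set $W$ is *closed* in a graph if no variable $R$ outside $W$ has chains to two distinct members of $W$ that meet only at $R$. We shall always verify closure by the following sufficient condition: for each $R$ outside $W$, all chains from $R$ into $W$ first meet $W$ at the same variable.

Following Gabbay and Williamson, two networks are *cccc* (closed under closest common causes) if their shared variables form a closed set in both graphs. They are *consistent* if they are cccc and have a supernet. Exactness has to be treated separately because, contrary to Proposition 3 of their paper, consistent networks can disagree about a shared variable.

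EXAMPLE 2. Let $N_1$ be $P_1\to R\leftarrow P_2$, with $P_1,P_2$ fair and $R=P_1\oplus P_2$, where $\oplus$ is addition modulo 2. Let $N_2$ be $P_0\to R$, with $P_0$ fair and both entries for $R$ equal to $5/8$. The two are cccc, since they share only $R$. To obtain a supernet, add $P_0$ to $N_1$ as a parent of $P_1$ and $P_2$, and let $P_1=P_0$ with probability $3/4$ and $P_2=P_0$ with probability $1/4$. Yet $p_{N_1}(R=1)=1/2$ and $p_{N_2}(R=1)=5/8$.

Our lower bounds will not rely on disagreements of this kind. Call two networks *fully consistent* if they are cccc and have an exact supernet which is itself cccc with each of them. Fully consistent networks give the same distribution to their shared variables.

## 2 Two Networks

With only two networks, a variable of the supernet either has few parents or can safely keep the table that it was given.

PROPOSITION 3. *Suppose that no variable has more than $d_i$ parents in $N_i$, for $i=1,2$. If $N_1$ and $N_2$ have a supernet, then they have one in which no variable has more than $d_1+d_2$ parents. The same holds for exact supernets. Both existence problems are in PSPACE.*

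Proof. Let $M$ be a supernet and write $V_i=V_{N_i}$. Say that a variable *leads into* $V_i$ if it belongs to $V_i$ or has a chain in $M$ to a member of $V_i$. The variables that lead into both domains form an ancestral set $V_0$. The others fall into two disjoint sets, $D_1=V_1\setminus V_0$ and $D_2=V_2\setminus V_0$.

Take $R\in V_0$, and let $R'$ be the end of a shortest chain from $R$ into $V_i$, with $R'=R$ if $R\in V_i$. By the definition of restriction, every parent of $R$ that lies in $V_i$ is a parent of $R'$ in $N_i$. Hence $R$ has at most $d_1+d_2$ parents.

Form $M'$ by keeping $M$ on $V_0$ and giving each variable of $D_i$ its parents and table from $N_i$. Each new arrow corresponds to a chain of $M$, so $M'$ is acyclic. A variable of $D_i$ has all its parents in $V_i$, so it has the right incoming arrows in the restriction to $V_i$, and its specifiers hold. For a variable of $V_i\cap V_0$, the incoming chains and the specifiers involve only $V_0$, where nothing has changed. Thus $M'$ is a supernet.

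If $M$ is exact, then $p_{M'}$ agrees with $p_{N_i}$ on $V_i\cap V_0$, which is ancestral in $N_i$. Both distributions extend to $V_i$ by the same tables for $D_i$, so $M'$ is exact.

To decide existence, run through the acyclic graphs that obey the bound and have the right restrictions. Each needs at most $|V_1\cup V_2|\,2^{d_1+d_2}$ table entries, a number polynomial in the input size. Treat these entries as real unknowns in $[0,1]$. By multilinear interpolation of each table, $p_M(v)$ is a term of polynomial size in the unknowns and the bits of $v$. Marginals are obtained by summing over bits. Each specifier is then an equation between such sums, and exactness is expressed by
$$\sum_{v}\bigl(p_M(v)-p_{N_i}(v)\bigr)^2=0,\qquad i=1,2,$$
where $v$ ranges over assignments to $V_i$. The existential theory of the reals with summation operators over $\{0,1\}$, where summation variables do not index the unknowns, is in PSPACE [Bläser *et al.*, 2024]. ■

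## 3 Three Networks

With three networks, a variable can take many parents from the first while being constrained by the other two. We use this to simulate a game in which three players answer questions without conferring.

A *test* is a Boolean circuit $f(q,s,c)$ whose gates have at most two arguments. Here $q=(q_0,q_1,q_2,q_3)$ consists of four bit strings, $s=(s_1,s_2,s_3)$ consists of three bits, and $c$ is a further bit string. Strings may be empty. We assume that every input and gate has a path to the output. This can be arranged at linear cost, by forming the disjunction $d$ of all the wires and replacing the output $o$ by $o\vee(d\wedge\neg d)$.

A *strategy* is a triple $\theta=(\theta_1,\theta_2,\theta_3)$, where $\theta_j$ maps each value of $q_j$ to a number in $[0,1]$. Put
$$f_\theta(q)=\Pr[f(q,S,C)=1],$$
where $S_1,S_2,S_3,C$ are independent, $\Pr[S_j=1]=\theta_j(q_j)$, and $C$ is uniform. Thus player $j$ sees only $q_j$, and no player sees $q_0$ or $c$.

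Write $T=(T_1,T_2,T_3)$, and similarly for $E$, $U$ and $Y$. The network $G_f$ has the following variables:

- Fair roots $T$, $E$ and $B$.
- For $j=1,2,3$, a variable $U_j$ and a block $Q_j$ with one variable for each bit of $q_j$. Each of these is fair and has sole parent $T_j$.
- Blocks $Q_0$ and $C$ for the bits of $q_0$ and $c$. Each of these variables is fair and has sole parent $B$.
- One variable for each gate of the circuit $f(Q,U\oplus E,C)$, including the three gates $U_j\oplus E_j$. Its parents are its arguments and $B$. Its table computes the gate and ignores $B$. We call the output gate $O$.
- A variable $A=B\oplus O$, with parents $B$ and $O$.

The network $H$ has the eleven variables $T,E,Y,A,Z$, and the network $K$ has the eleven variables $T,E,Y,B,Z$. Neither depends on $f$. In both, every variable except $Z$ is fair, and the variables not listed below are roots.

| | $H$ | $K$ |
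|---|---|---|
| parent of $Y_j$ | $T_j$ | $T_j$ |
| parents of $A$ | $T,E$ | (absent) |
| parents of $Z$ | $E,Y,A$ | $T,E,Y,B$ |
| $Z$ when $Y=E$ | $A$ | $B$ |
| $Z$ when $Y\ne E$ | $0$ | $0$ |

We call $(G_f,H,K)$ the *first triple*. The *second triple* is $(G_f^+,H,K^+)$, which has further blocks $X=(X_0,X_1,X_2,X_3)$ matching $Q$. In $G_f^+$, each variable of $X$ is a child and an exact copy of the corresponding variable of $Q$. In $K^+$, the variables of $X$ are fair: those of $X_0$ have sole parent $B$, and those of $X_j$ have sole parent $T_j$ for $j\geq1$. Also $K^+$ has a different table for $Z$, over the same ten parents: $Z=1$ has probability $1/2$ when $Y=E$ and probability 0 otherwise. In other respects $G_f^+$ and $K^+$ are like $G_f$ and $K$.

The idea is that $Y_j$ is the answer of player $j$, masked by $U_j$. No network specifies how $Y_j$ depends on the pair $(Q_j,U_j)$, but the absent chains prevent it from depending on the other questions. The first network evaluates the test on a guess $E$ at the masked answers, and splits the result into two bits $A$ and $B$. Each bit alone is uniform, so no pair of networks constrains the result.

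In the next two proofs, $(G,H,K')$ stands for either triple.

PROPOSITION 4. *For every test, any two networks of the same triple are fully consistent.*

Proof. The networks $G$ and $H$ share $T,E,A$. In $G$, every chain into this set from outside first meets it at $A$. The restriction of $G$ to the set consists of the six arrows from $T,E$ to $A$. Its distribution is uniform, because $B$ is uniform and independent of $(T,E,O)$.

The networks $G$ and $K'$ share $T,E,B$, together with $X$ in the second triple. In $G$, only the variables of $Q$ can have chains into this set from outside, and each reaches only its own copy. The restriction has just the arrows into $X$ that $K'$ has, and the distribution is again uniform.

In both cases the shared set is ancestral in the second network, where it carries the same graph and distribution, and the remaining variables of that network are $Y,Z$. So the pair is cccc. Extend $G$ by $Y,Z$, with their parents and tables from the second network. The result is an exact supernet. In it $V_G$ is ancestral, hence closed. The domain of the second network is closed too, since chains from outside first meet it in the shared set, in the way just described.

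The networks $H$ and $K'$ share $T,E,Y,Z$. In either graph, chains from outside first meet this set at $Z$, so the pair is cccc. Extend $H$ by a fair root $B$ and an arrow $B\to A$. In the first triple, let $A$ copy $B$. In the second, keep $A$ fair and add $X$ as in $K^+$. Restricting to $V_H$ gives the graph of $H$. Restricting to $V_{K'}$ removes only $A$, whose parents become parents of $Z$, and so gives the graph of $K'$. The marginals are $p_H$ and $p_{K'}$. Chains from outside enter $V_H$ only at $A$, and $V_{K'}$ only at $Z$, so both domains are closed. ■

Taken together, however, the three networks force the players to pass the test.

PROPOSITION 5. *Let $f$ be a test.*

*(a) The first triple has a supernet if and only if some strategy has $f_\theta(q)=0$ for all $q$. In that case it has an exact supernet.*

*(b) The second triple has an exact supernet if and only if some strategy has $f_\theta(q)=1/2$ for all $q$.*

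*In both parts, any supernet $M$ of the stated kind yields such a strategy by*
$$\theta_j(q_j)=p_M(Y_j\oplus U_j=1\mid Q_j=q_j).\tag{1}$$

Proof. Let $M$ be any supernet of either triple.

First we show that $V_G$ is ancestral in $M$. The only variables outside it are $Y,Z$. Every variable of $G$ other than $A$ and the copies has a chain to $A$, whereas $H$ has no chain from $Y$ or $Z$ to $A$. In the second triple, $K^+$ has no chain from $Y$ or $Z$ to a copy. So $M$ has no chain from $Y$ or $Z$ into $V_G$. It follows that each variable of $G$ has the same parents in $M$ as in $G$. The two tables agree on parent assignments of positive probability, so by induction along the graph the marginal of $p_M$ on $V_G$ is $p_G$.

Next consider the parents of $Y_j$. In $H$ there is no chain to $Y_j$ from $E$, from $Z$, or from $T_i$ or $Y_i$ with $i\ne j$. In $K'$ there is none from $B$. So neither these variables nor their descendants can be parents of $Y_j$ in $M$. This leaves only $T_j,Q_j,U_j$ and, in the second triple, $X_j$, which equals $Q_j$ with probability 1. Consequently the three groups $(T_j,Q_j,U_j,Y_j)$, together with $E$, $B$, $Q_0$ and $C$, are mutually independent.

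Put $S=Y\oplus U$ and define $\theta$ by (1). Given $Q=q$, the pair $(S,C)$ has the distribution used to define $f_\theta(q)$. Since $E$ is uniform and independent of $(Q,S,C,Y)$, the event $Y=E$ has probability $1/8$ and is independent of $(Q,S,C)$. On this event $U\oplus E=S$, so $A\oplus B=f(Q,S,C)$, and the specifiers of $H$ force $Z=A$ with probability 1. Therefore
$$p_M(Z\ne B\mid Y=E,\ Q=q)=f_\theta(q).$$
For the first triple, the specifiers of $K$ make the left side 0. For an exact supernet of the second triple, the left side equals $p_{K^+}(Z\ne B\mid Y=E,\ X=q)=1/2$.

Conversely, let $\theta$ be a strategy. Extend $G$ to a network $M$ as follows. Give $Y_j$ the parents $Q_j,U_j$, and let $Y_j\ne U_j$ with probability $\theta_j(Q_j)$. Give $Z$ its parents and table from $H$.

The restriction of $M$ to $V_G$ is the graph of $G$. In the restrictions to $V_H$ and $V_{K'}$, the only arrow into $Y_j$ comes from $T_j$, and the arrows into $A$ and $X$ are as in the proof of Proposition 4. The parents of $Z$ all lie in $V_H$. On restricting to $V_{K'}$, its parent $A$ is replaced by $T,E,B$. So all three restrictions are correct.

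Again put $S=Y\oplus U$. Then $U$ is uniform and independent of $(T,E,B,Q,C,S)$, and hence so is $Y$. In particular $(T,E,B,Q,Y)$ is uniform. Since $B$ is independent of $(T,E,Y,O)$, the tuple $(T,E,Y,A)$ is uniform too. Thus the marginal on $V_H$ is $p_H$.

Finally, condition on any values of $(T,E,B,Q,Y)$. If $Y\ne E$ then $Z=0$. If $Y=E$ then $Z=B\oplus f(Q,S,C)$, which differs from $B$ with probability $f_\theta(Q)$. So the marginal on $V_{K'}$ is $p_K$ in case (a) and $p_{K^+}$ in case (b). ■

We can already see that the size bound of Proposition 3 has no analogue for three networks.

EXAMPLE 6. Let $q_1$ have $n$ bits, let the other strings be empty, and let $f=1$ just when $s_1$ differs from the parity of $q_1$. The first triple has $O(n)$ table entries, and it has a supernet. In every supernet, by (1), $Y_1$ is the parity of $U_1$ and $Q_1$ with probability 1. The parents of $Y_1$ lie among the jointly uniform variables $T_1,Q_1,U_1$, so they include $U_1$ and all of $Q_1$. Hence its table has at least $2^{n+1}$ entries.

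## 4 Joint Consistency

We shall use two known results.

- There is a fixed finite set of tiles, with fixed lists of permitted horizontal and vertical neighbours and a designated corner tile, for which the following problem is NEXP-complete. Given $\ell$ in binary, can the $\ell\times\ell$ grid be tiled with the designated tile at all four corners? [Gottesman & Irani, 2009, Theorem 2.2].
- Solvability over the reals of $s$ polynomial equations and inequalities in $k$ unknowns, with degree at most $d\ge2$ and $b$-bit integer coefficients, can be decided in time $b^{O(1)}(sd)^{O(k)}$ [Renegar, 1992].

The *treewidth* of a network is that of its moral graph, in which each variable and its parents form a clique. Bounded treewidth is the usual guarantee of efficient inference.

PROPOSITION 7. *Deciding whether a finite family of networks has a supernet is NEXP-complete. It is NEXP-hard already for triples $(G,H,K)$ such that:*

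- *$H$ and $K$ are the fixed networks of Section 3;*
- *$G$ has at most three parents per variable, entries in $\{0,\frac12,1\}$, and treewidth bounded by an absolute constant;*
- *any two of the three are fully consistent;*
- *if there is a supernet, then there is an exact one.*

Proof. First the lower bound. Given an $m$-bit number $\ell$, introduce propositional letters indexed by triples $(x,y,a)$. Here $x,y$ are $m$-bit coordinates, and $a$ is a label of fixed length, long enough to name each tile and a few auxiliary letters. Write clauses which say that:

- each cell with $x,y<\ell$ carries at least one tile;
- no two adjacent cells of the grid carry a forbidden pair;
- each corner carries the designated tile.

Split the clauses of the first kind into clauses of at most three literals in the standard way, using auxiliary letters of the same cell. Pad by repetition, so that each clause is an ordered triple of literals. The clauses are satisfiable just when a tiling exists: from a satisfying assignment, select one tile carried by each cell, taking the designated tile at the corners.

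Define a test in which $q_0,c$ are empty and $q_1,q_2,q_3$ name letters. Let $f=1$ just when one of the following holds:

1. $q_1=q_2=q_3$, and $s_1,s_2,s_3$ are not all equal;
2. some clause has the letters $q_1,q_2,q_3$ in that order, and for each $j$ the value $s_j$ makes its $j$th literal false.

If all three players answer according to a satisfying assignment, then $f_\theta$ vanishes. Conversely, suppose that $f_\theta$ vanishes, and let $\alpha_j(q_j)$ be an answer that player $j$ gives with positive probability. Then $f(q,\alpha_1(q_1),\alpha_2(q_2),\alpha_3(q_3))=0$ for all $q$. By condition 1 the three assignments $\alpha_j$ coincide, and by condition 2 they satisfy every clause. So by Proposition 5, $(G_f,H,K)$ has a supernet just when a tiling exists, and it then has an exact one. Proposition 4 gives full consistency of the pairs.

It remains to choose a circuit for $f$ that keeps the treewidth bounded. The value of $f$ depends only on $s$, the three labels, and a fixed number of comparisons among the six coordinates, of the forms
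$$z=z',\qquad z'=z+1,\qquad z=0,\qquad z=\ell-1,\qquad z\le\ell-1.$$
Each comparison can be made in one pass from the least significant bit, with bounded memory and with the bits of $\ell-1$ built into the gates. So $f$ has a circuit of $m+1$ stages of bounded size, constructible in polynomial time. Stage $i\le m$ reads the $i$th bits of the coordinates and the wires of the previous stage. The last stage reads the labels, $s$ and the wires of stage $m$. The disjunction of all wires can be accumulated in the same pass.

Count each variable of $Q$ with the stage that reads it, and count $U$, the gates $U_j\oplus E_j$ and $A$ with the last stage. Form a bag from each two consecutive stages together with $T,E,B$. Every variable shares a bag with all its parents, and the bags containing it are consecutive. This is a path decomposition of the moral graph of bounded width.

Now the upper bound. Suppose that a family with $n$ variables and $h$ specifiers in all has a supernet $M$. Hold fixed its graph and all its tables but one. Each $p_M(v)$ is an affine function of the entries of the remaining table. So the choices of that table which give a supernet form a nonempty polytope, cut out of a unit cube by $h$ affine equations. A vertex of this polytope has at most $h$ coordinates strictly between 0 and 1. Replacing each table in turn by such a vertex, we obtain a supernet with at most $nh$ entries other than 0 and 1.

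A nondeterministic algorithm can therefore guess the graph and check its restrictions. It then marks each of the at most $n2^n$ entries as 0, 1 or unknown, with at most $nh$ unknowns. In exponential time it expands the specifiers into $h$ equations of degree at most $n$, with integer coefficients of polynomial length. Renegar's algorithm decides in exponential time whether these have a solution in the unit cube. ■

Since $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem, the existence of a supernet for three networks can be neither decided nor certified in polynomial time. This conclusion rests on no unproved assumption.

## 5 Joint Distributions

The upper bound in Proposition 7 depends on there being few specifiers. Exactness imposes exponentially many equations, and these allow every entry of a large table to act as a real unknown.

The class succ-∃ℝ was introduced in [van der Zander *et al.*, 2023] and lies between NEXP and EXPSPACE. We need two facts about it.

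- It consists of the problems decidable in exponential time by a nondeterministic real random-access machine [Bläser *et al.*, 2024, Lemma 2].
- The following problem is complete for it [van der Zander *et al.*, 2023, Lemma 6.4]. The unknowns $x_i\in[-\frac18,\frac18]$ are indexed by bit strings. The equations have the forms $x_i=\frac18$, $x_{i_1}+x_{i_2}=x_{i_3}$ and $x_{i_1}x_{i_2}=x_{i_3}$. Given circuits compute, from the binary number of an equation of each form, the indices of its unknowns. Is there a solution?

PROPOSITION 8. *Deciding whether a finite family of networks has an exact supernet is succ-∃ℝ-complete. It is hard already for three networks, any two of which are fully consistent, with at most ten parents per variable and entries in $\{0,\frac12,1\}$.*

Proof. For membership, guess the graph and the real tables, and check the restrictions and marginals with exponentially many operations.

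For hardness, take a system of the above kind. Let $q_1,q_2,q_3$ range over the indices of its unknowns, and write $\sigma_j=2s_j-1$. Let $q_0$ name a *check*, which consists of a triple of indices and a polynomial $\Delta$:

| one check for each | triple | $\Delta$ |
|---|---|---|
| index $i$ | $(i,i,i)$ | $\sigma_1-\sigma_2$ |
| index $i$ | $(i,i,i)$ | $\sigma_1-\sigma_3$ |
| equation $x_i=\frac18$ | $(i,i,i)$ | $\sigma_1-1$ |
| equation $x_{i_1}+x_{i_2}=x_{i_3}$ | $(i_1,i_2,i_3)$ | $\sigma_1+\sigma_2-\sigma_3$ |
| equation $x_{i_1}x_{i_2}=x_{i_3}$ | $(i_1,i_2,i_3)$ | $\sigma_1\sigma_2-8\sigma_3$ |

If $q_0$ names a check whose triple is $(q_1,q_2,q_3)$, let $\Delta_q$ be its polynomial. Otherwise let $\Delta_q=0$. Let $c$ have five bits, read as a number from 0 to 31, and put $f=1$ just when $c<16+\Delta_q(\sigma)$. A circuit for $f$ can be built from the given circuits in polynomial time.

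For a strategy $\theta$, put $\mu_j=2\theta_j-1$. These are arbitrary functions with values in $[-1,1]$. Since $\Delta_q$ is multilinear, and $\Delta_q(\sigma)$ is an integer of absolute value at most 9,
$$f_\theta(q)=\frac12+\frac1{32}\,\Delta_q\bigl(\mu_1(q_1),\mu_2(q_2),\mu_3(q_3)\bigr).$$
Thus $f_\theta$ is identically $1/2$ just when $\mu_1=\mu_2=\mu_3$ and $x_i=\mu_1(i)/8$ solves the system. Apply Propositions 4 and 5(b) to the second triple. ■

The same construction shows how complicated the numbers in an exact supernet may have to be.

EXAMPLE 9. Use the indices $0\le i<2^n$, and keep the first two rows of checks. Add a check with triple $(0,0,0)$ and $\Delta=2\sigma_1-1$. For each $i<2^n-1$, add a check with triple $(i+1,i+1,i)$ and $\Delta=\sigma_1\sigma_2-\sigma_3$. The test has a circuit of size $O(n)$, so the second triple has $O(n)$ table entries, each equal to $0$, $\frac12$ or $1$.

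The checks say that $\mu(0)=\frac12$ and $\mu(i+1)^2=\mu(i)$. These equations are solvable in $[-1,1]$, so an exact supernet exists. In any solution, $\mu(2^n-1)$ is the reciprocal of a root of $z^d-2$, where $d=2^{2^n-1}$. This polynomial is irreducible by Eisenstein's criterion. By (1), the number $\mu(2^n-1)$ lies in the field generated by the entries of the supernet. So for every exact supernet this field has degree at least $2^{2^n-1}$ over the rationals.

## 6 Larger Families and Recursive Networks

One might hope to close the gap between pairwise and joint consistency by testing triples, or quadruples, in place of pairs. No fixed size suffices.

PROPOSITION 10. *For each $k\ge3$ it is NEXP-hard to decide whether $k$ networks have a supernet, even when all but one of them are fixed and every nonempty proper subfamily has an exact supernet.*

Proof. The case $k=3$ is Proposition 7. Otherwise put $r=k-3$ and take a triple $(G_f,H,K)$ from that proof. Rename $Z$ as $Z_0$ in $H$ and as $Z_r$ in $K$. For $i=1,\dots,r$ add a network $L_i$ with graph $Z_{i-1}\to Z_i$, in which $p(Z_{i-1}=1)=1/16$ and $Z_i$ copies $Z_{i-1}$. Note that $H$ and $K$ also give their $Z$ variables probability $1/16$.

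An exact supernet of the original triple, extended by the chain of copies, is an exact supernet of the new family. Conversely, in any supernet of the new family each of $Z_1,\dots,Z_r$ descends from $Z_0$, and so has no chain to $A$ or to $Y$. Moreover $Z_r=Z_0$ with probability 1. So the proof of Proposition 5 applies, and gives a strategy for which $f_\theta$ vanishes.

Now take a proper subfamily. If it omits only $G_f$, extend the supernet of $H$ and $K$ from Proposition 4 by the chain of copies.

Otherwise it omits at least one of $H,L_1,\dots,L_r,K$. Start with $G_f$ if it is present. If it is not, start with those of $T,E,B,A$ that occur in the subfamily, all fair, with $T,E$ as the parents of $A$ and no other arrows. If $H$ or $K$ is present, add $Y$ as in $H$. The networks $L_i$ that are present join the occurring $Z$ variables into maximal runs $Z_a\to\dots\to Z_b$, possibly with $a=b$. In each run let every later variable copy its predecessor, and give $Z_a$:

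- the parents and table of $Z_0$ in $H$, if $a=0$ and $H$ is present;
- the parents and table of $Z_r$ in $K$, if $b=r$ and $K$ is present;
- no parents and probability $1/16$, in all other cases.

Because of the omission, no run falls under both of the first two cases. The $Z$ variables have no descendants outside their own runs. By the description of the shared sets in the proof of Proposition 4, each network present is recovered on restriction and marginalisation. ■

Finally we return to recursive networks. Take a triple from Proposition 7, and form a recursive network whose top level consists of three isolated, single-valued network variables with values $G$, $H$ and $K$. The top level shares no variables with these three, so it is consistent with each of them by disjoint union. The three are consistent with one another by Proposition 4. So this recursive network of depth 2 is always consistent in the sense of Gabbay and Williamson. Yet it is NEXP-hard to tell whether the three networks that it asserts have a common causal model on their variables.

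## 7 Related Work

*Marginal problems.* It is classical that distributions can agree on their overlaps and have no common extension [Vorob'ev, 1962]. If the graphs are ignored, specifiers are just linear constraints on a distribution, and their joint satisfiability is in NP [Fagin *et al.*, 1990]. The rise to NEXP is therefore due to the causal part of the definition. Our vertex argument applies the small-model idea of that paper to one table at a time.

*Combining causal models.* Algorithms for integrating structures on overlapping variables are given in [Tillman *et al.*, 2008], and a marginal problem for structural causal models is posed in [Gresele *et al.*, 2022]. Finding a smallest consensus graph is NP-hard [Peña, 2011], as is finding the nearest compatible set of bivariate causal statements [Jahn & Janzing, 2026]. Comparing experts' structural equation models leads to coNP-hard and $\Pi_2^p$-complete problems [Alrajeh *et al.*, 2020], [Friedenberg & Halpern, 2018]. These results concern other notions of compatibility, and their lower bounds lie within the polynomial hierarchy. Implication of conditional independence from two network structures is undecidable [Li, 2024], but that problem fixes neither the tables nor the numbers of values.

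*Probabilistic and causal satisfiability.* The closest results in complexity are those of [van der Zander *et al.*, 2023] and [Bläser *et al.*, 2025]. They obtain succ-∃ℝ-completeness for languages with polynomial terms and summation. For linear terms with summation and a given graph, the second paper obtains ∃ℝ-hardness at the observational level and NEXP-completeness once interventions are allowed. Our inputs contain no such formulas and no interventions. They are three ordinary networks with bounded numbers of parents, consistent in pairs. We take from the first paper the device of storing real unknowns as conditional probabilities.

*Games and masking.* That isolated players can capture NEXP goes back to [Peterson & Reif, 1979] and [Babai *et al.*, 1991], and tilings are used for this purpose in [Bernstein *et al.*, 2002]. Splitting a secret so that local views do not depend on the witness is standard in zero-knowledge proofs [Ishai *et al.*, 2007]. It was applied to a quantum marginal problem in [Broadbent & Grilo, 2020]. The contribution of Section 3 is to enforce both the isolation of the players and the outcome of the test by two fixed networks, while preserving closure under closest common causes.

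## 8 Conclusion

Pairwise consistency of Bayesian networks can be tested in polynomial space, but it does not ensure that a family has a common causal model. Any criterion that characterises the existence of a supernet is NEXP-hard from three networks onwards, even when inference in each network is easy. Requiring the supernet to reproduce each joint distribution makes the problem complete for succ-∃ℝ. Our reductions use events of exponentially small probability, so they leave open the complexity of approximate consistency. Nor have we determined the exact complexity of the case of two networks.
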